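\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Req}{\mathcal{R}}
\newcommand{\nO}{\overline{\Omega}}
\newcommand{\tS}{\widetilde{S}^{\ast}}
\newcommand{\tM}{\widetilde{M}}
\newcommand{\tG}{\widetilde{\Gamma}}
\newcommand{\hx}{\widehat{x}}

\begin{document}

\title[Diagnosability of Finite State Systems: a Short Proof]{Diagnosability of Finite State Systems:\\ a Short Proof of the Set-Membership Characterizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
De Santis and Di Benedetto characterized parametric, ordinary, eventual and
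critical diagnosability of a live finite state machine without silent outputs
by the emptiness of certain intersections of sets of state pairs. In this
paper, the characterizations are derived from one elementary lemma: a failure
of diagnosis, cut at the step of the critical event, consists of a past and a
future that can be chosen independently. The lemma is an exact equivalence at
finite horizons, so necessity and sufficiency are proved together, with no
fixed points, cycles or infinite pairs of executions. The argument also
settles an ambiguity in the original definitions. The parametric
characterization holds when the uncertainty on the time of the event may depend
on the execution. It fails on a four-state machine when the uncertainty has to
be uniformly bounded, and the correct condition for that case is given. The
other three characterizations hold with uniformly bounded uncertainty.
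\end{abstract}

\maketitle

\section{Introduction}

Deciding from the outputs of a system whether a fault has occurred, and when,
is a basic problem for discrete event systems. After diagnosability was
formalized in \cite{Sampath}, polynomial tests were obtained in \cite{Jiang} and
\cite{Yoo} by running two copies of the system on the same observations and
searching the product for suitable cycles. Two executions that defeat the
diagnosis are called a critical pair in \cite{Cimatti} and \cite{Bozzano15}, and
the existence of a delay bound is related in \cite{Bozzano22} to paths with a
loop in the middle. For the delayed detectability of \cite{Shu}, a product
construction is used in \cite{ZhangGiua}, with stepwise computed sets of pairs
for given horizons and with cycles for an unspecified transient. A unified
account of such constructions is given in \cite{Zhang}.

De Santis and Di Benedetto \cite{DD} brought the transient, the delay and the
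uncertainty on the time of the event into a single definition. For a finite
state machine that is live and has no silent outputs, their main results are
the following, in terms of sets that we recall in Section \ref{sec:sets}:
\begin{center}
\begin{tabular}{lll}
property & condition & statement in \cite{DD}\\ \hline
parametric diagnosability & $B^{\ast}(\tS)\cap\Lambda^{\ast}=\emptyset$ & Theorem 4.1\\
diagnosability & $\tS\cap\Lambda^{\ast}=\emptyset$ & Theorem 4.3\\
eventual diagnosability & $\Gamma^{\ast}\cap\Lambda^{\ast}=\emptyset$ & Theorem 4.6\\
critical diagnosability & $(\tS\cup\Gamma^{\ast})\cap\Lambda^{\ast}=\emptyset$ & Corollary 4.10
\end{tabular}
\end{center}
Their treatment first identifies the sets as fixed points, in five lemmas, and
then argues necessity and sufficiency separately for each theorem. In Theorems
4.1 and 4.6, sufficiency is worked out when one of the two sets is empty, and
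the general case is left to the reader.

In this paper, under the same assumptions, we obtain all four results from one
lemma. The sets in the table are limits of decreasing sequences. We observe that
the \emph{terms} of these sequences already characterize the properties
exactly, for suitably matched values of the parameters. It then remains only to
note that a decreasing sequence of finite sets is eventually constant. No
result of \cite{DD}, or of any other paper, is used. The use of pairs of
executions goes back to the works cited above. The sets, except for $\tG_n$
below, and the idea of joining a past to a future at an ambiguous pair are those
of \cite{DD}. What we add is the exact finite-horizon equivalence, which
replaces both the fixed-point analysis and the search for cycles.

One qualification is needed. The definitions in \cite{DD} can be read with an
uncertainty that is a constant, or with one that may depend on the execution.
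Example \ref{ex:four} shows that neither reading makes the whole table true. We
prove the last three lines with a constant uncertainty, and the first line with
an execution-dependent one. With a constant uncertainty the first line is
false, and we prove that it becomes true when $B^{\ast}(\tS)$ is replaced by a
set $\tG^{\ast}$. All numbering and comments refer to the arXiv version of
\cite{DD}; we have not compared it with the journal version.

The properties are defined and related to each other in Section \ref{sec:def}.
Section \ref{sec:sets} introduces the sets of pairs and contains the lemma. The
characterizations and the estimates of the parameters follow in Section
\ref{sec:main}, and two examples are given in Section \ref{sec:ex}.

\textbf{Notations:} We write $\mathbb{N}=\{0,1,2,\dots\}$. The interval $[a,b]$
consists of the \emph{positive} integers $h$ with $a\leq h\leq b$, where $a$ may
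be negative or $-\infty$. For $\Omega\subset X$ we put $\nO=X\setminus\Omega$.
For $W\subset X\times X$, we write $W^{-}$ for the union of $W$ and its mirror
image $\{(j,i):(i,j)\in W\}$. The part of a string $x$ with indices in $[a,b]$
is $x|_{[a,b]}$.

\section{Diagnosability requirements and their relationships}\label{sec:def}

Let $M=(X,X_0,Y,H,\Delta)$ be a finite state machine (FSM), with finite state
set $X$, initial states $X_0\subset X$, output map $H:X\rightarrow Y$ and
transitions $\Delta\subset X\times X$. An \emph{execution} is a finite or
infinite string of states $x(1)x(2)\dots$ with $(x(h),x(h+1))\in\Delta$ for all
consecutive indices. Its output is $H(x(1))H(x(2))\dots$ We keep throughout the
two hypotheses under which the theorems of \cite{DD} are stated.

\begin{description}
\item[Assumption 1] (liveness) Every state has a successor.
\item[Assumption 2] No output is silent. In particular, executions with the
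same output have the same length.
\end{description}

Fix a critical set $\Omega\subset X$. For an execution $x$, let $k_x$ be the
first step at which $x$ is in $\Omega$, or $\infty$ if there is none.

\begin{definition}\label{def:req}
Let $\tau,\gamma_2,\delta\in\mathbb{N}$ with $\gamma_2\leq\delta$, and let
$T,\gamma_1\in\mathbb{N}\cup\{\infty\}$. The \emph{requirement}
$\Req(T,\tau,\gamma_1,\gamma_2,\delta)$ is the following. Whenever $x$ is an
infinite execution from $X_0$ and
\begin{equation}\label{eq:cross}
x(k)\in\Omega,\qquad \tau<k\leq k_x+T,
\end{equation}
every execution $\hx$ from $X_0$ with the same output as $x|_{[1,k+\delta]}$
visits $\Omega$ at some step in $[k-\gamma_1,k+\gamma_2]$.
\end{definition}

Here $\tau$ is the transient, $\delta$ is the delay, and $\gamma_1,\gamma_2$
bound the uncertainty. With $T=0$ only the first visit to $\Omega$ is concerned,
and with $T=\infty$ all visits are.

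\begin{definition}\label{def:props}
The FSM $M$ is
\begin{itemize}
\item \emph{weakly parametrically $\Omega$-diag} if some requirement with
$\gamma_1=\infty$ holds;
\item \emph{parametrically $\Omega$-diag} if some requirement with
$\gamma_1<\infty$ holds;
\item \emph{$\Omega$-diag} if some requirement with $\gamma_1<\infty$ and
$T=\tau=0$ holds;
\item \emph{eventually $\Omega$-diag} if some requirement with
$\gamma_1<\infty$ and $T=\infty$ holds;
\item \emph{critically $\Omega$-diag} if some requirement with
$\gamma_1<\infty$, $T=\infty$ and $\tau=0$ holds.
\end{itemize}
\end{definition}

\begin{remark}\label{rem:reading}
The last four notions are Definitions 2.1, 2.4, 2.5 and 2.6 of \cite{DD}, with
$\gamma_1,\gamma_2$ taken as constants, as they are in Proposition 2.3 of that
paper and in its estimates of the parameters. In the wording of those
definitions, however, $\gamma_1$ and $\gamma_2$ are quantified after $x$, $k$
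and $\hx$. Read in that order, the definitions only ask for a visit in
$[1,k+\delta]$, which is the case $\gamma_1=\infty$, $\gamma_2=\delta$. Weak
parametric diagnosability is Definition 2.1 of \cite{DD} under this reading.
\end{remark}

A \emph{path} is a pair $z=(x,\hx)$ of finite executions with the same output,
regarded as the string of the pairs $z(h)=(x(h),\hx(h))$. It is \emph{initial}
if $z(1)\in X_0\times X_0$. Segments of paths are paths. If one path ends at the
pair where another starts, the two can be joined at that pair. Exchanging the
two components of a path also gives a path.

A \emph{miss at step $k$} is an initial path $(x,\hx)$ of length $k+\delta$ such
that (\ref{eq:cross}) holds and $\hx$ avoids $\Omega$ on
$[k-\gamma_1,k+\gamma_2]$. By liveness, $x$ extends to an infinite execution.
Hence \emph{a requirement holds if and only if it has no miss}.

Requirements are \emph{monotone}: a requirement that holds continues to hold if
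$T$ is decreased or the other parameters are increased, keeping
$\gamma_2\leq\delta$. Indeed, a miss for the new values, truncated to the old
length $k+\delta$, is a miss for the old ones.

The next proposition removes the need for a separate analysis of the two
properties with $\tau=0$.

\begin{proposition}\label{prop:rel}
Let $\gamma_1,\gamma_2,\delta\in\mathbb{N}$ with $\gamma_2\leq\delta$, and write
$\Req_0$ for $\Req(0,0,\infty,\gamma_2,\delta)$. Then:

$i)$ $\Req(0,0,\gamma_2,\gamma_2,\delta)$ holds if and only if $\Req_0$ holds;

$ii)$ $\Req(\infty,0,\gamma_1,\gamma_2,\delta)$ holds if and only if both
$\Req_0$ and $\Req(\infty,\gamma_1,\gamma_1,\gamma_2,\delta)$ hold.
\end{proposition}

\begin{proof}
Necessity follows from monotonicity. Assume $\Req_0$.

$i)$ Let $(x,\hx)$ be a miss at $k=k_x$. By $\Req_0$, the execution $\hx$ visits
$\Omega$ in $[1,k+\gamma_2]$, so $m=k_{\hx}<k-\gamma_2$. Then $x$ avoids $\Omega$
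on $[1,m+\gamma_2]$, and $(\hx,x)|_{[1,m+\delta]}$ is a miss for $\Req_0$, a
contradiction.

$ii)$ A miss at a step $k>\gamma_1$ is a miss for
$\Req(\infty,\gamma_1,\gamma_1,\gamma_2,\delta)$. In a miss at a step
$k\leq\gamma_1$, the execution $\hx$ avoids $\Omega$ on $[1,k+\gamma_2]$, so the
first $k_x+\delta$ pairs form a miss for $\Req_0$.
\end{proof}

The exchange of components in $i)$ is the familiar symmetry between positive and
negative diagnosability for one observer (see e.g.\ \cite{Bollig}). Statement
$ii)$ is a quantitative form of \cite[Proposition 2.7]{DD}.

\section{Indistinguishable pairs}\label{sec:sets}

Put $D=\Omega\times\nO$. Let $\tM$ be obtained from $M$ by deleting the
transitions that leave from a state of $\Omega$. Thus a path of $\tM$ is a path
in which neither component visits $\Omega$ before the last step.

\begin{definition}\label{def:sets}
The sets $S^{\ast}$ and $\tS$ consist of the last pairs of the initial paths of
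$M$ and of $\tM$, respectively. For $n\geq1$:
\begin{itemize}
\item $\Lambda_n=W^{-}$, where $W$ consists of the pairs in $D\cap S^{\ast}$
that start a path of length $n$ whose second component avoids $\Omega$;
\item $\Gamma_n=W^{-}$, where $W$ consists of the pairs in $D$ that end a path of
length $n$ contained in $S^{\ast}\cap(X\times\nO)$;
\item $B_n(\tS)$ consists of the pairs that end a path of $\tM$ of length $n$
contained in $\tS$. In particular, $B_1(\tS)=\tS$;
\item $\tG_n=W^{-}$, where $W$ consists of the pairs in $D$ that end an initial
path $(x,\hx)$ of length $k=k_x\geq n$ in which $\hx$ avoids $\Omega$ during the
last $n$ steps.
\end{itemize}
The intersections over all $n$ are denoted by $\Lambda^{\ast}$, $\Gamma^{\ast}$,
$B^{\ast}(\tS)$ and $\tG^{\ast}$.
\end{definition}

Apart from $\tG_n$ and $\tG^{\ast}$, these are the sets of \cite{DD}. The paths
that define $B_n(\tS)$ are taken in $\tM$, in agreement with the explanation at
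the beginning of Section 4.1 of \cite{DD} (see Example \ref{ex:two}).

All the sets are symmetric. Since $D$ is disjoint from its mirror image, a pair
in $D$ belongs to one of the sets $W^{-}$ above exactly when it belongs to $W$.
Each of the four sequences decreases with $n$, and $X\times X$ is finite, so
\begin{equation}\label{eq:stable}
\Lambda_n=\Lambda^{\ast},\quad \Gamma_n=\Gamma^{\ast},\quad
B_n(\tS)=B^{\ast}(\tS),\quad \tG_n=\tG^{\ast}\qquad\text{for all large }n.
\end{equation}

\begin{lemma}\label{lem:cut}
Let $\tau,\delta\in\mathbb{N}$. In each of the cases
\[
\begin{array}{llll}
a. & T=0, & \gamma_1=\infty, & A=B_{\tau+1}(\tS),\\
b. & T=0, & \gamma_1=\tau, & A=\tG_{\tau+1},\\
c. & T=\infty, & \gamma_1=\tau, & A=\Gamma_{\tau+1},
\end{array}
\]
the requirement $\Req(T,\tau,\gamma_1,\delta,\delta)$ holds if and only if
$A\cap\Lambda_{\delta+1}=\emptyset$.
\end{lemma}

\begin{proof}
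Cut a miss $z$ at its step $k$. The two pieces share the pair $z(k)$, which lies
in $D\cap S^{\ast}$, and they are
\begin{itemize}
\item a \emph{head}: an initial path $(x,\hx)$ of some length $k$ that satisfies
(\ref{eq:cross}), with $\hx$ avoiding $\Omega$ on $[k-\gamma_1,k]$;
\item a \emph{tail}: a path of length $\delta+1$ whose second component avoids
$\Omega$.
\end{itemize}
Conversely, any head joined to any tail that starts at its last pair is a miss.

By definition, $p\in D\cap S^{\ast}$ starts a tail if and only if
$p\in\Lambda_{\delta+1}$. Moreover, $p\in D$ ends a head if and only if $p\in A$.
In case $b.$ this is the definition of $A$. In case $c.$, the last $\tau+1$ pairs
of a head form a path in $S^{\ast}\cap(X\times\nO)$. Conversely, such a path
ending at $p$ starts in $S^{\ast}$, and so becomes a head when an initial path is
joined in front of it. In case $a.$, the heads are the initial paths of $\tM$ of
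length greater than $\tau$ that end in $D$, and the same argument applies to the
paths of $\tM$ contained in $\tS$.

A miss therefore exists if and only if $A\cap\Lambda_{\delta+1}$ meets $D$. This
set is symmetric and contained in $D^{-}$, so it meets $D$ if and only if it is
nonempty.
\end{proof}

\section{Main results}\label{sec:main}

Assumptions 1 and 2 remain in force. By monotonicity, each property in
Definition \ref{def:props} holds if and only if it holds, for all large $n$, with
every free parameter other than $T$ equal to $n$, and with $T=0$ if $T$ is free.
We apply Lemma \ref{lem:cut} to these requirements and use (\ref{eq:stable}).

\subsection{Parametric $\Omega$-diagnosability}

\begin{theorem}\label{th:param}
$i)$ $M$ is weakly parametrically $\Omega$-diag if and only if
\[
B^{\ast}(\tS)\cap\Lambda^{\ast}=\emptyset.
\]

$ii)$ $M$ is parametrically $\Omega$-diag if and only if
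\[
\tG^{\ast}\cap\Lambda^{\ast}=\emptyset.
\]
\end{theorem}

\begin{proof}
By case $a.$, $\Req(0,n,\infty,n,n)$ is equivalent to
$B_{n+1}(\tS)\cap\Lambda_{n+1}=\emptyset$. By case $b.$, $\Req(0,n,n,n,n)$ is
equivalent to $\tG_{n+1}\cap\Lambda_{n+1}=\emptyset$. Take $n$ large.
\end{proof}

Statement $i)$ is Theorem 4.1 of \cite{DD}, with the quantifiers in their written
order. If no transition leads from $\Omega$ to $\nO$, the two properties
coincide, because $\hx(k)\notin\Omega$ then forces $\hx$ to avoid $\Omega$ on
$[1,k]$. In general they differ (Example \ref{ex:four}).

\subsection{$\Omega$-diagnosability}

\begin{theorem}\label{th:diag}
$M$ is $\Omega$-diag if and only if
\[
\tS\cap\Lambda^{\ast}=\emptyset.
\]
\end{theorem}

\begin{proof}
By Proposition \ref{prop:rel} $i)$, $\Req(0,0,n,n,n)$ is equivalent to
$\Req(0,0,\infty,n,n)$, and by case $a.$ this is equivalent to
$\tS\cap\Lambda_{n+1}=\emptyset$. Take $n$ large.
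\end{proof}

The proof shows that for this property the two readings in Remark
\ref{rem:reading} agree.

\subsection{Eventual and critical $\Omega$-diagnosability}

\begin{theorem}\label{th:event}
$M$ is eventually $\Omega$-diag if and only if
\[
\Gamma^{\ast}\cap\Lambda^{\ast}=\emptyset.
\]
\end{theorem}

\begin{proof}
By case $c.$, $\Req(\infty,n,n,n,n)$ is equivalent to
$\Gamma_{n+1}\cap\Lambda_{n+1}=\emptyset$. Take $n$ large.
\end{proof}

\begin{corollary}\label{cor:crit}
$M$ is critically $\Omega$-diag if and only if
$(\tS\cup\Gamma^{\ast})\cap\Lambda^{\ast}=\emptyset$.
\end{corollary}

\begin{proof}
By Proposition \ref{prop:rel} $ii)$ and cases $a.$ and $c.$,
$\Req(\infty,0,n,n,n)$ is equivalent to
$(\tS\cup\Gamma_{n+1})\cap\Lambda_{n+1}=\emptyset$. Take $n$ large.
\end{proof}

\subsection{Estimates of the parameters}

The characterizations are now proved. The same cut also gives the estimates that
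accompany them in \cite{DD}, which involve two more sets. Let $F_f$ be the set of
first pairs of the paths of length $f$, and let $B_b(S^{\ast})$ be the set of
last pairs of the paths of length $b$ contained in $S^{\ast}$.

\begin{corollary}\label{cor:est}
Let $b,f,g,l\geq1$ and $\delta=\max\{f,l\}-1$.

$i)$ If $B_b(\tS)\cap F_f\cap\Lambda_l=\emptyset$, then
$\Req(0,b-1,\infty,l-1,\delta)$ holds.

$ii)$ If $\tS\cap F_f\cap\Lambda_l=\emptyset$, then $\Req(0,0,l-1,l-1,\delta)$
holds.

$iii)$ If $B_b(S^{\ast})\cap F_f\cap\Gamma_g\cap\Lambda_l=\emptyset$, then
$\Req(\infty,\max\{b,g\}-1,g-1,l-1,\delta)$ holds.

Conversely, if $M$ is weakly parametrically $\Omega$-diag, $\Omega$-diag or
eventually $\Omega$-diag, then the intersection in $i)$, $ii)$ or $iii)$,
respectively, is empty as soon as the sets in it have reached their limits.
\end{corollary}

\begin{proof}
Let $z$ be a miss at step $k$ for the requirement in $i)$ or $iii)$. The segment
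$z|_{[k,k+\delta]}$ shows that $z(k)\in F_f\cap\Lambda_l$. The segment
$z|_{[1,k]}$ shows that $z(k)\in B_b(\tS)$ in $i)$, and that
$z(k)\in B_b(S^{\ast})\cap\Gamma_g$ in $iii)$. This contradicts the hypothesis.
Statement $ii)$ follows from $i)$ with $b=1$ and Proposition \ref{prop:rel} $i)$.
The converse is immediate from Theorems \ref{th:param}, \ref{th:diag} and
\ref{th:event}.
\end{proof}

These are Corollaries 4.2, 4.4 and 4.7 of \cite{DD}, with two corrections. In the
first, the value $\gamma_1=l-1$ has to be replaced by $\infty$, by Example
\ref{ex:four}. In the converse part of the second, the ranges of $f$ and $l$ have
to include the indices at which the limits are reached; the printed ranges are
empty for a machine with one state.

\begin{remark}
Although the proofs do not need it, the new set is as easy to compute as the old
ones. Let $Q$ be the set of last pairs of the initial paths whose first component
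is an execution of $\tM$; it is found by a reachability search. Consider the
graph on $Q\cap(X\times\nO)$ in which the first state of a pair moves in $\tM$ and
the second in $M$. As in the proof of Lemma \ref{lem:cut}, $\tG_n\cap D$ consists
of the pairs in $D$ that end a walk with $n$ vertices in this graph. The ends of
such walks are the vertices that survive $n-1$ rounds of deleting all vertices
with no remaining predecessor. At most $|X|^2$ rounds can delete something, so
$\tG^{\ast}$ is obtained in polynomial time.
\end{remark}

\section{Examples}\label{sec:ex}

\begin{example}\label{ex:four}
($M$ is weakly parametrically $\Omega$-diag but not parametrically
$\Omega$-diag) Let $X=\{1,2,3,4\}$, $X_0=\{1,3\}$, $\Omega=\{1\}$,
$H(1)=H(3)=a$, $H(2)=H(4)=b$ and
\[
\Delta=\{(1,2),(2,2),(2,3),(3,4),(4,4),(4,1)\}.
\]
This is a cycle of length four with loops at $2$ and $4$. An execution is
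determined by its first state and its output. Hence the initial paths are the
pairs $(x,x)$ and $(x,\sigma x)$ with $x(1)\in X_0$, where $\sigma$ exchanges $1$
with $3$ and $2$ with $4$.

An initial path of $\tM$ of length at least $2$ must start at $(3,3)$, so its
components are equal. Therefore $B_2(\tS)\cap\Lambda_1=\emptyset$, and
$B^{\ast}(\tS)\cap\Lambda^{\ast}=\emptyset$. However, for every $n\geq1$, the
executions
\[
x=3\;4^{n}\;1\;2^{n},\qquad \hx=1\;2^{n}\;3\;4^{n},
\]
where powers denote repetition, form a miss for $\Req(0,n,n,n,n)$ at step $n+2$.
So $M$ is not parametrically $\Omega$-diag, and Theorem 4.1 of \cite{DD} fails
when $\gamma_1$ is a constant.

The same paths show that $(1,3)\in\Gamma^{\ast}\cap\Lambda^{\ast}$. On the other
hand, $\Req(\infty,1,\infty,0,0)$ holds. Indeed, if $x$ starts in $X_0$ and
$x(k)=1$ with $k\geq2$, then $x$ was in state $3$ at an earlier step, and at that
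step $\sigma x$ was in $\Omega$. So Theorem 4.6 of \cite{DD} fails when
$\gamma_1$ may depend on the execution.
\end{example}

\begin{example}\label{ex:two}
($B^{\ast}(\tS)$ has to be computed in $\tM$) Let $X=X_0=\{1,2\}$,
$\Omega=\{1\}$, $H(1)=H(2)$ and $\Delta=\{(1,1),(2,2)\}$. Every execution has
$k_x\in\{1,\infty\}$, so the requirements with $T=0$ and $\tau=1$ hold vacuously.
The pair $(1,2)$ belongs to $\tS\cap\Lambda^{\ast}$ and can be repeated
indefinitely in a path of $M$. If paths of $M$ were allowed in the definition of
$B_n(\tS)$, this pair would lie in $B^{\ast}(\tS)\cap\Lambda^{\ast}$, and the
condition would not be necessary under either reading.
\end{example}

\section{Conclusions}

For live finite state machines without silent outputs, the set-membership
characterizations of diagnosability rest on two facts. The past and the future of
a missed event interact only through the pair of states at that event, and there
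are finitely many such pairs. The first fact gives exact conditions at finite
horizons, and the second gives the limiting conditions. Keeping track of the
parameters in this way also separates the two meanings of parametric
diagnosability, each of which has its own characterization. We have not revisited
the reduction for silent outputs in the appendix of \cite{DD}.

\end{document}
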